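# Matching Bounds for Adaptive Prediction of Stationary Renewal Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Jiang, and Wu [8] showed that the minimax one-step Kullback–Leibler (KL) risk for stationary renewal processes has order $n^{-1/2}$. A recent manuscript [11] obtains faster rates for simple gap laws, at a cost of $\log n/n$ per occupied gap length. We determine how far these guarantees can be improved. For every finite-mean gap law and every $n\ge8$, we find the minimax risk, up to universal constants, over an explicit class of its simplifications, formed essentially by shortening, merging, and thinning gap types. One linear-time predictor attains all these rates. The minimax order is $\log n/n$ under an exponential envelope and $n^{-(1-1/\alpha)}$ under a power envelope with exponent $\alpha>2$, each a logarithm below the bound in [11]. For $s$-point laws with $2\le s\le\sqrt n$, it is $(s/n)\log(en/s^2)$. Allowing one atom outside an exponential envelope raises the rate to $\log^2 n/n$. Finally, a nonincreasing sequence can be forced on every predictor, at all large times by one finite-mean law, if and only if it is square summable.

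## 1 Introduction

A renewal process that uses few gap lengths should be easier to predict than one that uses many. We ask exactly how much easier it is when the gap law is unknown.

The worst-case KL risk over finite-mean laws has order $n^{-1/2}$ [8], and polynomial-time predictors attain this order [4, 11]. The manuscript [11] also proves the adaptive bound $O(\min\{\sqrt n,\,v\log n\}/n)$, where $v$ is a proxy for the number of distinct gap lengths in the window. It shows that the logarithm is needed for an unknown deterministic period. It gives no lower bound for its exponential or power-law classes, and its worst-case prior changes with $n$.

**Contributions.** We prove matching upper and lower bounds in three senses.

- **At every gap law.** An explicit functional gives the local minimax risk up to universal constants, and one predictor attains it (Theorem 2.2). The functional identifies two sources of logarithmic factors: locating rare long gaps, and losing most of the sample to a gap comparable to the window.

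- **Over the classes of [11].** We determine the three minimax orders and show that one exceptional atom changes the exponential rate by a factor $\log n$ (Theorem 4.1).

- **Across horizons.** We characterize the risk sequences that one law can force at all large times, under a finite mean or any finite higher moment (Theorem 4.2 and Corollary 4.3). Under a finite mean, $n^{-1/2}(\log n)^{-\gamma}$ can be forced exactly when $\gamma>1/2$.

Section 2 states the local theorem, and Section 3 defines the predictor. Section 4 gives the class and all-horizon results. Section 5 discusses earlier work and limitations. Complete proofs follow the references.

## 2 Model, local complexity, and main result

Let $T$ have law $\mu$ on $\mathbb N=\{1,2,\dots\}$, with mean $m=m_\mu<\infty$. Let $(X_t)$ be the stationary binary renewal process with this gap law, and let $P_\mu^n$ be the law of $X^n=(X_1,\dots,X_n)$. Write $\mathrm{kl}$ for the KL divergence between Bernoulli laws. A predictor is a sequence $q=(q_n)$ of possibly randomized maps $\{0,1\}^n\to[0,1]$. Its risk is

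$$\mathcal R_n(q,\mu)=\mathbb E_\mu\,\mathrm{kl}\big(P_\mu(X_{n+1}=1\mid X^n)\,\|\,q_n(X^n)\big).$$

Logarithms are natural. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants unless stated otherwise.

The intensity of gaps of length $d$ is $\rho_d=\mu(d)/m$, so $\sum_d d\rho_d=1$. At horizon $n$, put

$$\lambda_d=n\rho_d,\qquad u_d=\min\{1,\lambda_d\},\qquad v=1+\sum_d u_d .$$

The occupancy proxy $v_{n+1}(\mu)$ of [11] satisfies $1+v_{n+1}(\mu)\le v\le3+2v_{n+1}(\mu)$, as one sees by splitting the sum at $n/2$. Define

$$H_n=v+\sum_d u_d\log\Big(1+\frac dv\Big),\qquad \theta_n=\sum_{d>n/4}\lambda_d,\qquad G_n=\log n+\sum_d\log(1+\lambda_d),$$

$$\Gamma_n(\mu)=H_n+\theta_nG_n. \tag{2.1}$$

In $H_n$, each occupied length costs one unit, plus the logarithm of the room available for hiding it. The number $\theta_n\le4$ is the expected count of gaps longer than $n/4$ that start in the window. The term $G_n$ is a cumulative estimation cost, and it is incurred only in proportion to $\theta_n$.

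A lower bound at a given law requires a comparison class. Let $\mathcal N_n(\mu)$ consist of the finite-mean laws $\nu$ for which some map $\sigma:\mathbb N\to\mathbb N$ satisfies

$$\sigma(d)\le d\quad(d\le n/4),\qquad\qquad \frac{\nu(j)}{m_\nu}\le\sum_{d:\,\sigma(d)=j}\rho_d\quad(j\ge3). \tag{2.2}$$

Thus gap types may be shortened, merged, or made rarer. Types longer than $n/4$ may be moved anywhere, and lengths 1 and 2 are unconstrained. The class contains $\mu$, and passing to any of its members increases $v$ by at most 2.

**Question 2.1.** What is the smallest adaptive risk bound that, like the occupancy bound of [11], grows by at most a constant factor under these operations?

**Theorem 2.2 (Local minimax rate at every gap law).** *There is a deterministic predictor $\widehat q$, computable with $O(n)$ operations on $O(\log n)$-bit integers, such that for every $n\ge8$ and every finite-mean $\mu$,*

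$$\frac{\Gamma_n(\mu)}n\ \lesssim\ \inf_q\sup_{\nu\in\mathcal N_n(\mu)}\mathcal R_n(q,\nu)\ \le\ \sup_{\nu\in\mathcal N_n(\mu)}\mathcal R_n(\widehat q,\nu)\ \lesssim\ \frac{\Gamma_n(\mu)}n. \tag{2.3}$$

*The predictors in the infimum may depend on $\mu$, whereas $\widehat q$ does not. Moreover, $\Gamma_n(\mu)\lesssim\min\{\sqrt n,\,v\log n\}$.*

The answer to Question 2.1 is therefore $\Gamma_n/n$.

**Proof architecture.** A chain rule turns prediction into estimation of the gap law from a random number of gaps. That number depends on the sample. We control the dependence by showing that the estimator tolerates two arbitrary entries, and that one or two gaps suffice to witness an unusually short sample. For the lower bound, random thinning yields $v+\theta_nG_n$, and random relocation yields the remaining term.

## 3 Construction of the predictor

For a list $z$ of $k\ge0$ gaps, let $N_d$ count the entries equal to $d$, and let $b$ be one plus the number of distinct entries. Define

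$$w_b(d)=\frac{b^2}{(b+d-1)(b+d)},\qquad \nu_z(d)=\frac{N_d+w_b(d)}{k+b}. \tag{3.1}$$

Since $\sum_{d>a}w_b(d)=b^2/(b+a)$, this is a probability law. The observed occupancy sets both the total smoothing mass and the range of lengths over which it is spread.

Let $A$ be the time elapsed at $n$ since the last renewal. Let $T_1,T_2,\dots$ be the completed gaps, read backward from that renewal.

**Algorithm.** For $n\ge2$, put $M=\lfloor n/2\rfloor$.

1. If $A\ge M$, output $1/n$. This includes the all-zero history.
2. Otherwise, let $K=\max\{k\ge0:T_1+\dots+T_k\le M\}$. Choose $\ell\in\{1,2,4,\dots\}$ with $2\ell\le K+2<4\ell$.
3. Set $z=(T_1,\dots,T_{\ell-1})$ and output the hazard of $\nu_z$ at age $A$:

$$\widehat q_n(X^n)=\frac{N_{A+1}+w_b(A+1)}{\sum_{d>A}N_d+b^2/(b+A)}.$$

For $n<2$, output $1/2$. In step 2 we have $A+M\le n-1$, so $K$ and $z$ are observable. One scan and one table of counts give the stated complexity.

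## 4 Statistical guarantees

Say that $\mu$ obeys the envelope $f$ if $\mu(d)\le f(d)$ for all $d\ge2$. After enlarging the constant in $f$, the exponential and power envelopes below give the tail conditions of [11].

**Theorem 4.1 (Support and tail classes).** *Fix $B,c>0$ and $\alpha>2$. For all sufficiently large $n$, the minimax risk over each class below has the order in the last column, and $\widehat q$ attains it. Constants are universal in the first row and may depend on the envelope in the others.*

| Class | Upper bound from [11] | Minimax order |
|---|---|---|
| At most $s$ atoms, $2\le s\le\sqrt n$ | $\min\{n^{-1/2},\,s\log n/n\}$ | $(s/n)\log(en/s^2)$ |
| Envelope $Be^{-cd}$ | $\log^2n/n$ | $\log n/n$ |
| Envelope $Bd^{-\alpha}$ | $n^{-(1-1/\alpha)}\log n$ | $n^{-(1-1/\alpha)}$ |
| Envelope $Be^{-cd}$, except at one unspecified length | $\log^2n/n$ | $\log^2n/n$ |

*The second and third classes each carry a prior, independent of $n$, with the following property. For every predictor and almost every law, the lower bound holds at all sufficiently large $n$.*

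The first and last rows show that a bound in terms of occupancy alone must in general retain the logarithm. The middle rows show that such a bound cannot give the optimal tail rates.

We next keep the law fixed as the horizon varies. For a nonnegative sequence $r=(r_n)_{n\ge2}$ and $p\ge1$, put

$$\bar r_n=\sup_{k\ge n}r_k,\qquad \|r\|_{[p]}=\Big(\sum_{n\ge2}n^{p-1}\bar r_n^{\,p+1}\Big)^{1/(p+1)}.$$

**Theorem 4.2 (All horizons at once).** *For every $p\ge1$ there are constants $c_p,C_p>0$ with the following properties.*

*(a) Every law with $\mathbb ET^p<\infty$ satisfies*

$$\big\|(\mathcal R_n(\widehat q,\mu))_n\big\|_{[p]}^{p+1}\le C_p\,\frac{\mathbb ET^p}{\mathbb ET}.$$

*In particular, $\sum_{n\ge2}\sup_{k\ge n}\mathcal R_k(\widehat q,\mu)^2\le C_1$ for every finite-mean law.*

*(b) If $0<\|r\|_{[p]}<\infty$, there is a prior on laws with $\mathbb ET^p\le C_p$ such that, for every predictor $q$, with prior probability at least $1/2$,*

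$$\mathcal R_n(q,\mu)\ge c_p\,\bar r_n/\|r\|_{[p]}\qquad\text{for all }n\ge2.$$

*Almost surely, this inequality holds for all sufficiently large $n$.*

**Corollary 4.3 (Which rates one law can force).** *Let $r$ be a nonnegative sequence and let $p\ge1$.*

*(i) Every predictor has a law with $\mathbb ET^p<\infty$ and $\mathcal R_n\ge r_n$ for all large $n$ if and only if $\|r\|_{[p]}<\infty$.*

*(ii) If a finite set $S\subset\{2,3,\dots\}$ meets exactly $J\ge1$ of the intervals $[2^j,2^{j+1})$, then*

$$\inf_q\ \sup_{\mu:\,m_\mu<\infty}\ \min_{n\in S}\sqrt n\,\mathcal R_n(q,\mu)\asymp J^{-1/2}.$$

*(iii) Every sequence $(Q_N)$ of block assignments has a finite-mean law with $\mathrm{KL}(P_\mu^N\|Q_N)\ge Nr_N$ for all large $N$ if and only if $\|r\|_{[1]}<\infty$.*

The minimax theorem of [8] is the case $|S|=1$ of part (ii). Part (a) of Theorem 4.2 also shows that $\mathcal R_n(\widehat q,\mu)=o(n^{-1/2})$ at every fixed finite-mean law.

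## 5 Related work, scope, and limitations

### 5.1 Renewal prediction, smoothing, and individual rates

The closest result is the occupancy bound of [11, Theorem E.4]. We also build on Appendix H of that manuscript, which combines backward gaps with the hazard chain rule when a support bound is known. It identifies the outcome-dependent sample size as the obstacle to a general analysis. Proposition B.3 overcomes this obstacle. The unrestricted predictors of [4, 8, 11] instead pass through block redundancy, and the results of Chen and Ma [4] concern computation at the worst-case rate.

Our use of a long gap to randomize the sample size adapts the lazy-state construction of Han, Jana, and Wu [7], also used in [8].

Setting the smoothing mass by the number of distinct symbols goes back to Witten and Bell [14]. For iid data, Hutter [9] and Mourtada [10] analyze sparsity-adaptive smoothing, and [10] proves sparse lower bounds by hiding unobserved atoms, as we do in Lemma C.2. Falahatgar et al. [6] treat power laws, and Ye, Feldman, and Talwar [15] study local minimax criteria for KL estimation. In these iid problems the sample size does not depend on the observations, so the term $\theta_nG_n$ has no counterpart.

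Csiszár and Shields [5] proved that renewal redundancy has order $\sqrt N$, and that no rate of smaller order holds source by source. The latter is a lower bound along a subsequence. Corollary 4.3(iii) decides which lower bounds can hold at all large lengths. Individual lower rates and superefficiency have been studied in other models [1, 2, 3]. Our combination of a volume estimate with the Borel–Cantelli lemma follows an idea of Rissanen [12].

### 5.2 Scope and limitations

All rates are determined up to constant factors, and all risks average over the stationary history. Local optimality refers to the class (2.2); a smaller comparison class can have a smaller minimax risk. We improve the guarantees proved in [11], but we do not determine the actual risk of its adaptive predictor. Infinite-mean laws are not treated.

## A From hazards to gap laws

Write $\overline F(a)=\mathbb P(T>a)$ and $h(a)=\mu(a+1)/\overline F(a)$. We use the standard stationary cycle representation [11, Lemma F.2]: $\mathbb P(A=a)=\overline F(a)/m$, and the backward gaps $T_1,T_2,\dots$ are iid $\mu$ and independent of $A$. On $\{A<n\}$, the true next-step probability is $h(A)$.

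Let $\mu^{[L]}$ be the law obtained by merging all lengths above $L$ into one symbol. Numbers $g(0),\dots,g(L-1)\in[0,1]$ define a law on the same set, which gives mass $g(d-1)\prod_{a<d-1}(1-g(a))$ to each $d\le L$. Call it $\nu^g$. The KL chain rule for the successive indicators $\mathbf 1\{T\le a+1\}$ gives

$$\sum_{a<L}\overline F(a)\,\mathrm{kl}(h(a)\|g(a))=\mathrm{KL}(\mu^{[L]}\|\nu^g). \tag{A.1}$$

**Lemma A.1 (A predictor yields an estimator).** *Let $\kappa$ be the number of backward gaps preceding the first one longer than $n$, capped at $n$. For every predictor $q$ there is an estimator $\widehat\nu$, depending only on $(\kappa,T_1,\dots,T_\kappa)$, such that for every finite-mean $\mu$,*

$$\mathcal R_n(q,\mu)\ge m_\mu^{-1}\,\mathbb E\,\mathrm{KL}(\mu^{[n]}\|\widehat\nu).$$

*Proof.* By convexity, replacing a randomized output by its mean does not increase the risk. For $a<n$, let $g(a)$ be the output of $q_n$ on the history with age $a$ and backward gaps $T_1,T_2,\dots$. These histories are determined by $(\kappa,T_1,\dots,T_\kappa)$, because all earlier renewals fall outside the window. Set $\widehat\nu=\nu^g$. Discard the loss on $\{A\ge n\}$, average over the independent age, and apply (A.1). □

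We also record two elementary inequalities. For every $\beta>0$,

$$H_n\le v+\beta+\sum_du_d\log(1+d/\beta), \tag{A.2}$$

$$\sum_du_d\log(1+d/\beta)\le1+\sum_du_d\log\big(1+\min\{d,n\}/\beta\big). \tag{A.3}$$

The first follows from $1+d/v\le(1+d/\beta)(1+\beta/v)$ and $v\log(1+\beta/v)\le\beta$. For the second, truncating $d$ at $n$ changes the logarithm by at most $d/n$, and $\sum_du_dd/n\le1$.

## B The adaptive upper bound

Put $\varphi(x)=\min\{x,1/x\}$, with $\varphi(0)=0$, and define

$$\Psi(t)=\inf_{\beta\ge1}\Big\{\beta+\sum_d\min\{1,t\rho_d\}+\sum_d\varphi(t\rho_d)\log(1+d/\beta)\Big\}.$$

**Lemma B.1 (Estimation with two arbitrary entries).** *Let $z$ have length $\ell-1\ge0$. Suppose at most two entries are fixed arbitrarily and the others are iid $\mu$. Then*

$$\mathbb E\,\mathrm{KL}(\mu\|\nu_z)\le54\,\Psi(\ell m)/\ell.$$

*Proof.* Let $k$ be the number of iid entries, so $\ell/3\le k+1\le\ell$. In this proof, $N_d$ and $V$ denote their counts and their number of distinct values. Put $x_d=(k+1)\mu(d)$.

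The weight $w_b(d)$ is nondecreasing in $b$ and is at least $(1+d/b)^{-2}$. Hence

$$\nu_z(d)\ge\frac{N_d+w_{V+1}(d)}{k+V+5}.$$

Using $\log(1+1/N)\le2/(N+1)$ for $N\ge1$, we obtain

$$\log\frac{\mu(d)}{\nu_z(d)}\le\log\frac{x_d}{N_d+1}+\frac{V+4}{k+1}+\frac2{N_d+1}+2\cdot\mathbf 1\{N_d=0\}\log\Big(1+\frac d{V+1}\Big). \tag{B.1}$$

Multiply by $\mu(d)$, sum, and take expectations. The binomial formula gives

$$\mathbb E\frac{x_d}{N_d+1}=1-(1-\mu(d))^{k+1}\le\min\{1,x_d\}.$$

By Jensen's inequality, the first term of (B.1) contributes at most zero. Since $\mathbb EV\le\sum_d\min\{1,x_d\}$, the next two contribute at most

$$\frac{4+3\sum_d\min\{1,x_d\}}{k+1}.$$

For the last term, add an independent draw and let $W$ count the distinct values among the $k+1$ draws. If the added value is new, then $W=V+1$. By exchangeability, the contribution equals

$$\frac2{k+1}\,\mathbb E\sum_{d\text{ seen exactly once}}\log(1+d/W).$$

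There are at most $W$ terms. As in (A.2), for every $\beta\ge1$ their sum is at most $\beta+\sum_{d\text{ seen exactly once}}\log(1+d/\beta)$.

The probability of seeing $d$ exactly once is $x_d(1-\mu(d))^k\le3\varphi(x_d)$. Indeed, this is immediate if $x_d\le1$. If $x_d>1$, then $k\ge1$ and the probability is at most $x_de^{-x_d/2}\le3/x_d$.

Altogether, the risk is at most $6\Psi((k+1)m)/(k+1)$. Finally, $\ell/3\le k+1\le\ell$ implies $\Psi((k+1)m)\le3\Psi(\ell m)$, which proves the claim. □

**Lemma B.2 (Summation over sample sizes).** *For $n\ge2$ and $t>0$,*

$$\Psi(t)\le2\max\{1,t/n\}H_n,\qquad \sum_{\ell\in\{1,2,4,\dots\}:\ \ell m\le n}\Psi(\ell m)\lesssim H_n+G_n.$$

*Proof.* For the first claim, take $\beta=v$ and use $\varphi(t\rho_d)\le\min\{1,t\rho_d\}\le\max\{1,t/n\}u_d$.

For the second, list the values $\ell m\le n$ as $t_0>t_1>\cdots$. There are at most $1+\log_2n$ of them, and $n2^{-i-1}<t_i\le n2^{-i}$. Choose $\beta_i=1+vt_i/n$. Then $\sum_i\beta_i\lesssim\log n+v$, and

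$$\log(1+d/\beta_i)\le\log(1+d/v)+\log(n/t_i).$$

Fix $d$ and write $x_i=t_i\rho_d$. It remains to show that

$$\sum_i\min\{1,x_i\}\lesssim\log(1+\lambda_d),\qquad \sum_i\varphi(x_i)\le4u_d,\qquad \sum_i\varphi(x_i)\log\frac n{t_i}\lesssim\log(1+\lambda_d).$$

If $\lambda_d\le1$, all three follow from $x_i\le\lambda_d2^{-i}$ and $\log(n/t_i)\le i+1$.

If $\lambda_d>1$, at most $1+\log_2\lambda_d$ of the $x_i$ are at least one, and $\varphi(x_i)$ decays geometrically on both sides of one. This proves the first two bounds. For the third, write $\log(n/t_i)=\log\lambda_d+\log(1/x_i)$ and use $\varphi(x)\log(1/x)\le\sqrt x\,\mathbf 1\{x<1\}$. □

**Proposition B.3 (Oracle inequality).** *For every $n\ge2$ and every finite-mean $\mu$, we have $\mathcal R_n(\widehat q,\mu)\lesssim\Gamma_n(\mu)/n$.*

*Proof.* **Large ages.** The event $\{A\ge M\}$ is determined by $X^n$, and

$$\mathbb P(A\ge M,\ X_{n+1}=1)=\sum_{d>M}\rho_d\le\theta_n/n.$$

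Since $\mathrm{kl}(x\|1/n)\le x\log n+2/n$, this event contributes at most $(\theta_n\log n+2)/n\le2\Gamma_n/n$.

**Small ages.** For a power of two $\ell$, put

$$E_\ell=\{2\ell\le K+2<4\ell\},\qquad L_\ell=\mathrm{KL}\big(\mu\|\nu_{(T_1,\dots,T_{\ell-1})}\big).$$

These depend only on the backward gaps, which are independent of $A$. By (A.1) and data processing, the contribution of $\{A<M\}$ is at most

$$\frac1m\sum_\ell\mathbb E[L_\ell\mathbf 1_{E_\ell}]. \tag{B.2}$$

Let $Y_i=\min\{1,T_i/M\}$ and $y=\mathbb EY_1$. Then $0<y\le3m/n$. We bound each summand in two ways.

First, $E_\ell$ implies $T_1+\dots+T_{4\ell}>M$. Suppose none of these gaps exceeds $n/4$. Each is then at most $M/2$, because it is an integer. Thus $Y_i\le1/2$ and $\Sigma:=\sum_{i\le4\ell}Y_i>1$, so $\sum_{i\ne j}Y_iY_j\ge\Sigma^2-\Sigma/2>1/2$. Consequently,

$$\mathbf 1_{E_\ell}\le\sum_{i\le4\ell}\mathbf 1\{T_i>n/4\}+2\sum_{i,j\le4\ell,\ i\ne j}Y_iY_j.$$

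Each term involves at most two gaps. Conditioning on those gaps and applying Lemma B.1 gives

$$\mathbb E[L_\ell\mathbf 1_{E_\ell}]\le\frac{54\Psi(\ell m)}\ell\Big(\frac{4\ell m\theta_n}n+32\ell^2y^2\Big). \tag{B.3}$$

Second, $E_\ell$ implies $\sum_{i=\ell}^{2\ell-2}Y_i\le1$. This event is independent of $L_\ell$. Since $e^{-x}\le1-x/2$ on $[0,1]$, its probability is at most $e(1-y/2)^{\ell-1}\le e^{2-\ell y/2}$.

Let $\omega_\ell$ be the smaller of $e^{2-\ell y/2}$ and the expression in parentheses in (B.3). Then (B.2) is at most

$$54\sum_\ell\omega_\ell\,\frac{\Psi(\ell m)}{\ell m}.$$

We have $m\theta_n/n=\mathbb P(T>n/4)\le2y$. Hence $\omega_\ell\le\min\{8\ell y+32\ell^2y^2,\ e^{2-\ell y/2}\}$, whose sum over powers of two is bounded uniformly in $y$. By Lemma B.2, the terms with $\ell m>n$ total $O(H_n/n)$.

For $\ell m\le n$, use

$$\frac{\omega_\ell}{\ell m}\le\frac{4\theta_n}n+\frac{288\,\ell m}{n^2}.$$

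By Lemma B.2, these terms total $O\big((\theta_n(H_n+G_n)+H_n)/n\big)$. Since $\theta_n\le4$, the proof is complete. □

**Lemma B.4 (Stability).** *If $n\ge8$ and $\nu\in\mathcal N_n(\mu)$, then $\Gamma_n(\nu)\lesssim\Gamma_n(\mu)$.*

*Proof.* Mark the quantities belonging to $\nu$ by primes. The functions $\min\{1,x\}$ and $\log(1+x)$ are nondecreasing and subadditive. Therefore $v'\le v+2$ and $G_n'\le G_n+2\log(1+n)\lesssim G_n$. A length above $n/4$ is at least 3, and all its preimages under $\sigma$ exceed $n/4$. Hence $\theta_n'\le\theta_n$.

Finally, apply (A.2) and (A.3) to $\nu$ with $\beta=v$. Since $\min\{\sigma(d),n\}\le4d$ for every $d$,

$$H_n'\le v'+v+1+\log6+\sum_du_d\log(1+4d/v)\lesssim H_n.\qquad\square$$

## C A matching lower bound at every gap law

Take weights $a_d\ge0$ for $d\ge2$ and a measure $\zeta$ of mass $\varepsilon$ on the lengths above $n$, with $\varepsilon+\sum_da_d\le1$. The *thinning prior* draws independent uniform variables $U_d\in[0,1]$ and sets

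$$\mu_U=\zeta+\sum_{d\ge2}a_dU_d\,\delta_d+\Big(1-\varepsilon-\sum_{d\ge2}a_dU_d\Big)\delta_1.$$

A gap from $\mu_U$ can be generated as follows. With probability $a_d$, it receives the label $d$, and a $\mathrm{Bern}(U_d)$ bit decides whether its length is $d$ or 1. With probability $\varepsilon$, it is drawn from $\zeta/\varepsilon$. Otherwise its length is 1. The labels are independent of $U$.

Let $\bar m$ bound the means of all laws in the prior under discussion. For $2\le d\le n$ with $a_d>0$, put $\widehat U_d=\min\{1,\widehat\nu(d)/a_d\}$, with $\widehat\nu$ from Lemma A.1. The inequalities $\mathrm{KL}(P\|Q)\ge\sum(\sqrt P-\sqrt Q)^2$ and $|x-x'|\le2|\sqrt x-\sqrt{x'}|$ on $[0,1]$ give

$$\mathcal R_n(q,\mu_U)\ge\frac1{4\bar m}\,\mathbb E\Big[\sum_{d=2}^na_d(U_d-\widehat U_d)^2\,\Big|\,U\Big]. \tag{C.1}$$

**Lemma C.1 (Unknown frequencies).** *Suppose $a_d=0$ for $d>n$ and $\varepsilon\le1/2$. Under the thinning prior, every predictor has Bayes risk at least*

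$$\frac1{48\bar m}\max\Big\{\frac1{2n}\sum_d\min\{1,na_d\},\ \ \varepsilon\,4^{-n\varepsilon}\sum_d\log(1+na_d)\Big\}.$$

*Proof.* Reveal $\kappa$ and the labels and bits of the first $\kappa$ gaps. If label $d$ occurs $N$ times, the information about $U_d$ consists of $N$ Bernoulli trials. The Bayes squared error under the uniform prior is then $1/(6(N+2))$. Also, $\mathbb E[N\mid\kappa]=\kappa a_d/(1-\varepsilon)\le2\kappa a_d$. By Jensen's inequality and (C.1), the Bayes risk is at least

$$\frac1{48\bar m}\sum_d\mathbb E\frac{a_d}{1+\kappa a_d}.$$

The bound $\kappa\le n$ gives the first term. For $0\le k<n$, we have $\mathbb P(\kappa=k)=\varepsilon(1-\varepsilon)^k\ge\varepsilon4^{-n\varepsilon}$. The second term now follows from $\sum_{k<n}a/(1+ka)\ge\log(1+na)$. □

**Lemma C.2 (Unknown locations).** *Let $B_i\subset\{2,\dots,n\}$ be disjoint nonempty blocks, and let $0\le b_i\le1/(2n)$. Put mass $b_i$ at an independent uniform point $Z_i\in B_i$, and put the remaining mass at 1. Every predictor has Bayes risk at least $(2\bar m)^{-1}\sum_ib_i\log|B_i|$.*

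*Proof.* We may assume that $\widehat\nu(B_i)>0$ almost surely whenever $b_i>0$, since otherwise the Bayes risk is infinite. The chain rule for the partition into blocks gives

$$\mathrm{KL}(\mu^{[n]}\|\widehat\nu)\ge\sum_ib_i\log\frac1{\widehat\nu(Z_i\mid B_i)},$$

and all summands are nonnegative. With probability at least $1/2$, none of $T_1,\dots,T_n$ lies in $B_i$. The likelihood of such a sample does not involve $Z_i$, so $Z_i$ remains uniform. The conditional expectation of the logarithm is then at least $\log|B_i|$. Apply Lemma A.1. □

*Proof of Theorem 2.2.* Proposition B.3 and Lemma B.4 give the upper bound in (2.3). Let $\mathfrak r$ denote the local minimax risk. Because $m_\nu\ge1$, it suffices to check (2.2) with $\nu(j)$ in place of $\nu(j)/m_\nu$.

**Frequencies.** Use the thinning prior with

$$a_2=\tfrac13,\qquad a_d=\rho_d\quad(3\le d\le n/4),\qquad \zeta(n+d)=\rho_d\quad(d>n/4),$$

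and all other weights zero. The total weight is at most $2/3$, since $\sum_{d\ge3}\rho_d\le1/3$. Every resulting law belongs to $\mathcal N_n(\mu)$ and has mean at most 7. Here $\varepsilon=\theta_n/n\le4/n\le1/2$.

The lengths $1$, $2$, and $d>n/4$ together contribute at most 6 to $v$ and at most $2\log(1+n)+4$ to $G_n$. The weight $a_2$ contributes $1$ and $\log(1+n/3)$ to the two sums in Lemma C.1. That lemma therefore gives

$$n\mathfrak r\gtrsim v+\theta_nG_n. \tag{C.2}$$

**Locations.** Write $d'=\min\{d,n\}$, $V=\lceil v\rceil$, and $L_j=2^{2^{j-1}}$ for $j\ge1$. The sets

$$\mathcal C_j=\{d:\ VL_j^2\le d'<VL_j^4\}$$

partition $\{d:d'\ge4V\}$. Split each nonempty $\mathcal C_j$ into groups, closing a group as soon as its total $u$-weight reaches one. This gives at most $V$ groups, each of weight at most 2.

The intervals $(VL_j,VL_j^2]$ are disjoint, and the $j$th contains $V$ disjoint blocks of $L_j$ integers. Assign one such block to each group of $\mathcal C_j$. Give it mass $w/(4n)$, where $w$ is the weight of the group, and use the prior of Lemma C.2.

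Every point of the block lies between 3 and $d'$ for each member $d$ of the group. Let $\sigma$ send the group to its random point, and send all ungrouped lengths to 1. Since $u_d/n\le\rho_d$, the resulting law belongs to $\mathcal N_n(\mu)$ and has mean at most 2. Thus

$$n\mathfrak r\ge\frac1{16}\sum_j\sum_{d\in\mathcal C_j}u_d\log L_j. \tag{C.3}$$

For $d\in\mathcal C_j$, we have $1+d'/v\le1+2L_j^4\le L_j^6$. For the remaining lengths, $1+d'/v\le9$. By (A.3) and (C.3),

$$H_n\le1+(1+\log9)v+96\,n\mathfrak r.$$

Together with (C.2), this proves $\Gamma_n\lesssim n\mathfrak r$.

Finally, (A.3) and $\log(1+\lambda_d)\le u_d\log(1+n)$ give $\Gamma_n\lesssim v\log n$. The bound $\Gamma_n\lesssim\sqrt n$ is part of Lemma D.1. □

## D One gap law at all horizons

We use the following inequality for nonnegative sequences:

$$\sum_j2^{-j}\Big(\sum_{i\le j}x_i\Big)^{p+1}\lesssim_p\sum_j2^{-j}x_j^{p+1}. \tag{D.1}$$

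It is Young's inequality for the convolution of $2^{-i/(p+1)}x_i$ with a geometric sequence.

### D.1 Summability of the upper bound

Define

$$\tau(\beta)=2\sum_{d>\beta}\rho_d\sqrt{d/\beta},\qquad \Lambda(t)=\inf_{\beta\ge1}\{\beta+t\tau(\beta)\},\qquad S_J=\sum_{j=0}^J\Lambda(2^j).$$

**Lemma D.1 (Complexity across scales).** *If $J\ge1$ and $2^J\le n<2^{J+1}$, then*

$$H_n\le4\Lambda(n),\qquad G_n\le3S_J,\qquad \Gamma_n\lesssim S_J\lesssim\sqrt n.$$

*For every $p\ge1$,*

$$\sum_{j\ge0}2^{-j}\Lambda(2^j)^{p+1}\lesssim_p\sum_dd^p\rho_d. \tag{D.2}$$

*Proof.* Split the sums in (A.2), including the one defining $v$, at $\beta$. For $x\ge1$ we have $1+\log(1+x)\le2\sqrt x$. Hence $H_n\le1+3\beta+n\tau(\beta)$, which gives the first bound.

Next, $\log(1+2x)-\log(1+x)\le\min\{1,x\}$ implies

$$\log(1+\lambda_d)\le2\sum_{j=0}^J\min\{1,2^j\rho_d\}.$$

Since $\sum_d\min\{1,t\rho_d\}\le\Lambda(t)$ and $\log n\le J+1\le S_J$, we obtain $G_n\le3S_J$. The bound $\Lambda(2t)\le2\Lambda(t)$ then gives $\Gamma_n\lesssim S_J$. Also $\tau(\beta)\le2/\beta$, so $\Lambda(t)\le3\sqrt t$ for $t\ge1$, and $S_J\lesssim\sqrt n$.

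For $\beta\ge1$, the inequality $\Lambda(2^j)>2\beta$ forces $2^{-j}<\tau(\beta)/\beta$. The sum of $2^{-j}$ over such $j$ is therefore at most $2\tau(\beta)/\beta$. Integrating over levels gives

$$\sum_j2^{-j}\Big(\frac{\Lambda(2^j)}2\Big)^{p+1}\le2+2(p+1)\int_1^\infty\beta^{p-1}\tau(\beta)\,d\beta\le2+8(p+1)\sum_dd^p\rho_d.$$

The last sum is at least one, which proves (D.2). □

*Proof of Theorem 4.2(a).* Since $S_{J+1}\le\Lambda(1)+2S_J$, the sequence $2^{-J}(S_J+\Lambda(1))$ is nonincreasing. Proposition B.3 and Lemma D.1 therefore give

$$\sup_{k\ge n}\mathcal R_k(\widehat q,\mu)\lesssim2^{-J}S_J\qquad(2^J\le n<2^{J+1}).$$

The sum in the theorem is thus at most a constant depending on $p$ times $\sum_J2^{-J}S_J^{p+1}$. Apply (D.1), (D.2), and $\sum_dd^p\rho_d=\mathbb ET^p/\mathbb ET$. □

### D.2 Lower bounds outside an exponentially small set

**Lemma D.2 (Few laws have small risk).** *Let $\Pi$ be a thinning prior with $\zeta=0$. Let $k\ge n$ be an integer, and let $\varnothing\ne I\subset\{2,\dots,n\}$ satisfy $ka_d\ge1$ for all $d\in I$. For every predictor $q$ and every $\eta\in(0,1)$,*

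$$\Pi\Big\{\mathcal R_n(q,\mu_U)\le\frac{\eta^2|I|}{1200\,\bar m\,k}\Big\}\le2\eta^{|I|}.$$

*Proof.* Put $w=|I|$ and $\delta=\eta^2/300$. Under the joint law of $U$ and the data, consider the event

$$E=\Big\{\sum_{d\in I}a_d(U_d-\widehat U_d)^2\le2\delta w/k\Big\}.$$

Condition on the labels of the first $k$ gaps and on their bits with labels outside $I$. The vector $(U_d)_{d\in I}$ remains uniform, and $\widehat U$ is a function of the remaining bit string $x$. Let $N_d$ count label $d$.

For each $x$, the event $E$ confines $(U_d)_{d\in I}$ to an ellipsoid. The unit ball in $\mathbb R^w$ has volume at most $(2\pi e/w)^{w/2}$, so this ellipsoid has volume at most

$$(4\pi e\delta)^{w/2}\prod_{d\in I}(ka_d)^{-1/2}.$$

The conditional probability of $E$ is at most this volume times $\sum_x\sup_uP_u(x)$, where $P_u$ is the law of the bits.

For $N\ge1$ Bernoulli trials, the maximum likelihood of a string is at most $2\sqrt N$ times its probability under the $\mathrm{Beta}(1/2,1/2)$ mixture [13, Lemma 1]. Hence $\sum_x\sup_uP_u(x)\le\prod_{d\in I}2\sqrt{1+N_d}$. The multinomial moment formula gives

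$$\mathbb E\prod_{d\in I}(1+N_d)=\sum_{I'\subset I}k(k-1)\cdots(k-|I'|+1)\prod_{d\in I'}a_d\le\prod_{d\in I}(1+ka_d)\le\prod_{d\in I}2ka_d.$$

By Jensen's inequality, $\mathbb P(E)\le(32\pi e\delta)^{w/2}\le\eta^w$.

If the risk at $U$ is at most $\delta w/(4\bar mk)$, then (C.1) and Markov's inequality give $\mathbb P(E\mid U)\ge1/2$. Such $U$ therefore have prior mass at most $2\mathbb P(E)$. □

*Proof of Theorem 4.2(b).* Normalize $\|r\|_{[p]}=1$, so that $\bar r_n\le1$. For $j\ge1$, set $s_j=\lceil2^j\bar r_{2^j}\rceil+j$. Grouping the sum defining $\|r\|_{[p]}$ over $2^{j-1}<n\le2^j$ shows that

$$\sum_j2^{-j}s_j^{p+1}\lesssim_p1.$$

In particular, $Z=\sum_j2^{-j}s_j$ satisfies $2\le Z\lesssim_p1$.

Partition $\{2,3,\dots\}$ into consecutive groups of sizes $s_1,s_2,\dots$, and put $a_d=2^{-j}/Z$ on group $j$. By (D.1), every law in the resulting thinning prior satisfies

$$\mathbb ET^p\le1+\sum_j2^{-j}s_j\Big(1+\sum_{i\le j}s_i\Big)^p\lesssim_p1.$$

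In particular, $\bar m\lesssim_p1$.

For $2^j\le n<2^{j+1}$, take $k=\lceil Z\rceil n$ and $I=\{2,\dots,1+\min\{s_j,n-1\}\}$. This set lies within the first $j$ groups, so $ka_d\ge1$ on it. Moreover,

$$|I|\ge\max\{j,\ n\bar r_n/2\}.$$

Lemma D.2 with $\eta=1/10$ gives $\mathcal R_n(q,\mu_U)\ge c_p\bar r_n$ outside a set of prior mass $2\cdot10^{-j}$. Over all $n\ge2$, these masses sum to $2\sum_{j\ge1}5^{-j}=1/2$. The union bound and the Borel–Cantelli lemma prove the two assertions. □

*Proof of Corollary 4.3.* (i) Necessity follows from Theorem 4.2(a). For sufficiency, put $r^{(N)}_n=r_n\mathbf 1\{n\ge N\}$. Dominated convergence gives $\|r^{(N)}\|_{[p]}\to0$. Choose $N$ for which this norm is at most $c_p$. If it is zero, there is nothing to prove. Otherwise apply Theorem 4.2(b).

(ii) Take $r_n=n^{-1/2}\mathbf 1\{n\in S\}$. If $S$ meets $[2^j,2^{j+1})$, then $\bar r_n^2\ge2^{-j-1}$ for $2^{j-1}<n\le2^j$. Also, $\bar r_n^2$ is at most the sum of $2^{-j}\mathbf 1\{n<2^{j+1}\}$ over those $j$. Hence $J/4\le\|r\|_{[1]}^2\le2J$, and the two parts of Theorem 4.2 give the two bounds.

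(iii) For necessity, let $Q_N$ have the conditionals of $\widehat q$, and put $x_n=\sup_{k\ge n}\mathcal R_k(\widehat q,\mu)$. The chain rule gives

$$\frac{\mathrm{KL}(P_\mu^N\|Q_N)}N\le\frac2N+\frac1{N-1}\sum_{n=2}^Nx_n.$$

The right side is nonincreasing. It is square summable by Theorem 4.2(a) and Hardy's inequality.

For sufficiency, extend each given $Q_N$ by fair bits, and mix the extensions with weights $1/(N(N+1))$. The conditionals $q$ of this mixture satisfy

$$\sum_{n=2}^{N-1}\mathcal R_n(q,\mu)\le\mathrm{KL}(P_\mu^N\|Q_N)+2\log(N+1).$$

Apply part (i), with $p=1$, to the nonincreasing sequence $4(\bar r_n+n^{-3/4})$. For the resulting law, the left side is at least $2Nr_N+2N^{1/4}$ for all large $N$. □

## E Support and tail classes

*Proof of Theorem 4.1.* **At most $s$ atoms.** Since $\sum_dd\lambda_d=n$, Jensen's inequality gives

$$\sum_d\log(1+d\lambda_d/s)\le s\log(1+n/s^2).$$

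By concavity, $u_d\log(1+d/s)\le\log(1+d\lambda_d/s)$. Thus (A.2) with $\beta=s$ yields $H_n\le2s+1+s\log(1+n/s^2)$. We also have

$$\log(1+\lambda_d)\le\log(1+d\lambda_d/s)+\max\{0,\log(s/d)\},\qquad \sum_{d\le s}\log(s/d)\le s.$$

Together with $\log n=\log(n/s^2)+2\log s$, these inequalities give $G_n\lesssim s\log(en/s^2)$. Proposition B.3 proves the upper bound.

For the lower bound, put $L=\lfloor n/s^2\rfloor+1$, so $2\le L\le2n/s^2$. Apply Lemma C.2 to $s-1$ consecutive blocks of size $L$, starting at 2, each with mass $1/(2n)$. All lengths are at most $sL\le n$, and the mean is at most $1+s^2L/(2n)\le2$. The Bayes risk is at least

$$\frac{(s-1)\log L}{8n}\gtrsim\frac sn\log\frac{en}{s^2}.$$

**Exponential and power envelopes.** From here on, constants may depend on the envelope $f$. Note that $\rho_d\le f(d)$ for $d\ge2$.

In the exponential case, $\tau(\beta)\lesssim e^{-c\beta/2}$, so $\Lambda(t)\lesssim\log(et)$ for $t\ge1$. Lemma D.1 gives $H_n\lesssim\log n$ and $G_n\lesssim\log^2n$. Since $\theta_n$ is exponentially small, $\Gamma_n\lesssim\log n$.

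In the power case, $\tau(\beta)\lesssim\beta^{1-\alpha}$, so $\Lambda(t)\lesssim t^{1/\alpha}$. Summing over dyadic scales in Lemma D.1 gives $\Gamma_n\lesssim n^{1/\alpha}$.

For both lower bounds, use the thinning prior with $\zeta=0$ and $a_d=\gamma f(d)$, where $\gamma\in(0,1]$ is chosen so that $\sum_{d\ge2}a_d\le1/2$. Its laws obey the envelope and have bounded means. The set

$$I_n=\{2\le d\le n:\ na_d\ge1\}$$

has size of order $\log n$ or $n^{1/\alpha}$, respectively. Choose a fixed $\eta$ small enough that $\sum_n\eta^{|I_n|}<\infty$. Lemma D.2 with $k=n$ gives the minimax lower bounds. The Borel–Cantelli lemma gives them at all large $n$ for almost every law.

**One exceptional length.** Any single length $d$ satisfies $u_d\le1$, $\log(1+\lambda_d)\le\log(1+n)$, and, for $\beta\ge1$,

$$u_d\log(1+d/\beta)\le\log(1+d\lambda_d)\le\log(1+n).$$

It therefore adds only $O(\log n)$ to $G_n$ and to the right side of (A.2). The exponential estimates for the other lengths, together with $\theta_n\le4$, give $\Gamma_n\lesssim\log^2n$.

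Conversely, take $a_d=\gamma Be^{-cd}$ for $2\le d\le n$ and $\zeta=n^{-1}\delta_{n+1}$. These laws have bounded means and obey the envelope except at $n+1$. Lemma C.1 bounds their Bayes risk below by a constant times

$$\frac1n\sum_{d=2}^n\log\big(1+n\gamma Be^{-cd}\big)\asymp\frac{\log^2n}n.\qquad\square$$
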